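# How Many Latent Modes Does MAVEN Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAVEN responds to the representational limits of QMIX by learning $Z$ monotonic value functions, each fitted on the joint actions that its own mode visits. We ask how large $Z$ must be for such an ensemble to value every joint action of every game correctly. For $n$ agents with a fixed number of actions, the answer is $n^{2/3+o(1)}$, and the transition is abrupt. Below the threshold, there is an explicit game on which $Z$ monotonic functions are asymptotically no more accurate than $Z$ constants. Above it, a single partition of the joint actions gives zero error in all games, and the ensemble can perform exact value iteration. With $k$ actions, the threshold is $(nk)^{2/3}+k\sqrt n$ up to a factor $(nk)^{o(1)}$, provided that $n\ge144\log(nk)$. The construction covers the Boolean cube by $n^{2/3+o(1)}$ differently oriented antichains, although the corresponding problem for hyperplanes is known to require at least $n/2$.

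## 1 Introduction

A cooperative team has exponentially many joint actions, so value-based multi-agent methods usually factor the joint value function. QMIX [2] combines per-agent utilities through a monotonic mixer. Maximisation is then cheap, but each agent must rank its actions in the same way whatever its teammates do.

Mahajan et al. [1] showed that this restriction can lead to suboptimal policies. Their method, MAVEN, uses a shared latent variable to select one of $Z$ monotonic value functions. They hypothesised that these functions act as local approximations, which together represent more than one of them can. Their experiments use $Z=16$, and their ablation over $Z$ is inconclusive.

This suggests a question: *how many local monotonic approximations make up an arbitrary game?* Giving a mode to each value of $\sum_i u^i$ shows that a number linear in $n$ suffices. Sperner's theorem suggests that about $\sqrt n$ are necessary.

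We show that neither exponent is right. For a fixed number of actions, the answer is $n^{2/3+o(1)}$. The lower bound holds even if the modes are tailored to the game. The upper bound holds even if the utilities and the division of joint actions among the modes are fixed before the game is seen. The saving comes from diversity, since modes that all rank actions alike must be almost linear in number.

These results concern what the architecture can represent. We allow arbitrary monotonic mixers and correlated exploration within a mode, and we make no claim about gradient-based training.

## 2 Background

There are $n\ge2$ agents, each with action set $U=\{0,\dots,k-1\}$, where $k\ge2$. A matrix game is a function $Q:\mathbf U\to[0,1]$ on $\mathbf U=U^n$. We write $d$ for Hamming distance, use natural logarithms, and put
$$\Lambda=\log(nk),\qquad \Phi=(nk)^{2/3}+k\sqrt n .$$
The letter $C$ and the notation $O(\cdot)$ denote absolute constants.

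**QMIX [2].** An *ordering* $\sigma=(\rho_1,\dots,\rho_n)$ gives each agent a ranking, that is, a bijection $\rho_i:U\to U$. We write $x\le_\sigma y$ if $\rho_i(x^i)\le\rho_i(y^i)$ for every $i$. The *level* of $x$ is $\ell_\sigma(x)=\sum_i\rho_i(x^i)$.

A function is *monotonic* if it is nondecreasing for some ordering. These are exactly the functions $F(q_1(u^1),\dots,q_n(u^n))$ with a nondecreasing mixer $F$. VDN [3] is the case in which $F$ is a sum.

**MAVEN [1].** A latent variable $z\in\{1,\dots,Z\}$ with law $p$ selects a monotonic function $Q_z$ and a visitation distribution $\mu_z$. In a matrix game, the $Q$-learning loss is
$$\mathcal L_{QL}=\sum_z p(z)\,\mathbb E_{u\sim\mu_z}\big(Q_z(u)-Q(u)\big)^2 .$$

MAVEN shares one mixer among its modes, which costs nothing here. Take the ranks as utilities, then add $kz$ to the first agent's utilities in mode $z$ and subtract $kz$ from the second agent's. Utility vectors from different modes are now incomparable, so one nondecreasing mixer interpolates all the $Q_z$.

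## 3 Analysis

We credit an ensemble with its best local approximation at each joint action.

**Definition 1 (Ensemble error).** For monotonic $Q_1,\dots,Q_Z$, let $\operatorname{gap}(u)=\min_z|Q_z(u)-Q(u)|$. Minimising over all such ensembles, define
$$\operatorname{err}_Z(Q)=\min\ \max_u \operatorname{gap}(u),\qquad \operatorname{loss}_Z(Q)=\min\ \mathbb E_{u\sim\mathrm{Unif}}\operatorname{gap}(u)^2 .$$

Thus $\operatorname{err}_Z(Q)=0$ exactly when $\mathcal L_{QL}$ can vanish while every joint action is visited. Likewise, $\operatorname{loss}_Z(Q)$ is the least value of $\mathcal L_{QL}$ when the overall visitation $\sum_zp(z)\mu_z$ is uniform.

The nonmonotonic example of [1] needs only two modes. Bold entries show where each mode is used:
$$Q=\begin{bmatrix}10.4&0&10\\0&10&10\\10&10&10\end{bmatrix},\quad
Q_1=\begin{bmatrix}0&\mathbf 0&\mathbf{10}\\ \mathbf 0&\mathbf{10}&\mathbf{10}\\ \mathbf{10}&\mathbf{10}&\mathbf{10}\end{bmatrix},\quad
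Q_2=\begin{bmatrix}\mathbf{10.4}&0&0\\0&0&0\\0&0&0\end{bmatrix}.$$

At the other extreme is an ensemble that ignores the actions altogether. The constants $Q_z=(2z-1)/(2Z)$ give $\operatorname{err}_Z\le1/(2Z)$ in every game. Their loss is about $1/(12Z^2)$ when the payoffs are spread evenly over $[0,1]$. On some games, a small ensemble can do essentially no better.

**Theorem 1 (Below the threshold).** *Let $n\ge144\Lambda$, and let $Q$ be one of the following games.*

- *The checksum game: $k=2$, $M=n+1$ and $Q(u)=\frac1M\big(\sum_i i\,u^i \bmod M\big)$.*
- *A random game: $M=nk$, and the payoffs are independent and uniform on $\{0,\frac1M,\dots,\frac{M-1}M\}$.*

*Then, with probability at least $1-1/M$ in the second case,*
$$\operatorname{err}_Z(Q)\ge\frac{1-C/\sqrt\Lambda}{2Z}\quad\text{for all }Z\le\frac{\Phi}{\Lambda^3},$$
$$\operatorname{loss}_Z(Q)\ge\frac{1-C/\sqrt\Lambda}{12Z^2}\quad\text{for all }Z\le\frac{k\sqrt n}{\Lambda^3}.$$

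*Proof.* See Appendix A.1. ∎

In both games, one can move a short distance upwards in any ordering while the payoff falls by a prescribed amount. A monotonic function cannot follow such a fall, so it is rarely accurate along a line of distributions that climbs its ordering. For fixed $k$, one random distribution can be spread over about $n/\sqrt Z$ levels of all $Z$ orderings at once. Each mode is then exact with probability at most about $\sqrt Z/n$. Covering every joint action therefore requires $Z^{3/2}\gtrsim n$.

## 4 Methodology

A set is an *antichain* for $\sigma$ if no two of its elements are comparable under $\le_\sigma$. If $A_z$ is an antichain for $\sigma_z$, then
$$Q_z(u)=\max\big(\{Q(x):x\in A_z,\ x\le_{\sigma_z}u\}\cup\{0\}\big)\tag{1}$$
is monotonic and equals $Q$ on $A_z$. It is therefore enough to cover $\mathbf U$ by antichains, each with its own ordering.

The levels of one ordering give $n(k-1)+1$ antichains. Keeping only the $Z$ central levels, Hoeffding's inequality gives
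$$\operatorname{loss}_Z(Q)\le2\exp\big(-Z^2/(2nk^2)\big).$$
Together with Theorem 1, this locates the threshold for the uniform loss at $k\sqrt n$, up to logarithms. A small uniform loss says nothing about a rare optimal action, however. Our main theorem covers every joint action.

**Theorem 2 (Above the threshold).** *For all $n,k\ge2$, the set $\mathbf U$ can be partitioned into*
$$Z\le\Phi\exp\big(C\sqrt{\Lambda\log\Lambda}\big)$$
*sets, each of which is an antichain for some ordering. For this $Z$, every game has $\operatorname{err}_Z(Q)=0$.*

*Proof.* See Appendix A.2. ∎

By Theorems 1 and 2, as $n\to\infty$ with $n\ge144\Lambda$, the number of modes needed for all games is $\Phi\,(nk)^{o(1)}$. For fixed $k$, this is $n^{2/3+o(1)}$.

The construction passes through thickened antichains.

**Definition 2 (Slab).** An *$h$-slab* is a subset of $\mathbf U$ with an ordering and a partition into *pieces*, such that each piece lies within $h$ consecutive levels and points in different pieces are incomparable.

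A $1$-slab is an antichain. We start with thick slabs that cover each point many times, and then repeatedly trade multiplicity for thickness. Thinning a slab to a few flat levels would not work, because a cover of the Boolean cube by levels needs at least $n/2$ of them [10]. We instead break the slab into random, mutually incomparable patches, and keep different levels in different patches.

**Algorithm 1 (Building the modes).** The parameters $T,J,K$ are set in Appendix A.2.

1. Take $T$ orderings from a Hadamard matrix, and the central band of levels of each.
2. Repeat the following $J$ times, with $h$ the current thickness.
   - Declare every joint action unserved.
   - While unserved points remain, split them into clusters more than $h$ apart. In each cluster, thin every slab by a factor $K$ using random patches. Declare served the points that survive in enough slabs.
   - Keep one new slab for each old slab and each pass of this loop.
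3. Assign each joint action to one of the resulting antichains that contains it.

The main estimate shows that each pass can halve the diameter of every cluster. Only $O(\log n)$ passes are then needed, and all clusters in a pass can share the same modes.

## 5 Consequences

### 5.1 Markov games

Consider a finite, fully observed cooperative Markov game with rewards in $[0,1]$ and discount $\gamma<1$. Use the partition $(A_z)$ of Theorem 2 at every state. Let $\top_z$ be the joint action in which each agent plays its top-ranked action under $\sigma_z$.

Start from $Q_z^0=0$. Obtain $Q_z^{t+1}(s,\cdot)$ by applying (1) to the targets
$$y_t(s,u)=r(s,u)+\gamma\,\mathbb E_{s'}\max_{z'}Q_{z'}^t(s',\top_{z'}).$$
Each mode uses only the targets on its own set $A_z$.

**Theorem 3 (Exact value iteration).** *The values $\max_zQ_z^t(s,\top_z)$ are exactly the iterates of value iteration, and $Q_z^t(s,\cdot)\to Q^*(s,\cdot)$ on $A_z$. An optimal joint action at $s$ can be found with at most $Z+n\lceil\log_2k\rceil$ evaluations of the limiting ensemble.*

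*Proof.* See Appendix A.3. ∎

This scheme departs from MAVEN's training rule. Its target maximises over modes, it uses the smallest nonnegative exact fit, and it consults the mixer to choose among joint actions of maximal value.

### 5.2 Ablations

Nonlinear mixing, diverse orderings and correlated exploration are all needed.

**Proposition 1 (Removing one component).**

1. *With additive modes, zero error requires $Z\ge k^n/(n(k-1)+1)$ for almost every game.*
2. *If all modes share one ordering, zero error on the games of Theorem 1 requires $Z\ge nk/(150\Lambda)$, with the same probability as there.*
3. *If $k=2$ and every $\mu_z$ is a product distribution, zero loss with every joint action visited requires $Z\ge2^{n-1}$ in the parity game.*

*Proof.* See Appendix A.3. ∎

## 6 Related Work

Weighted QMIX [4] changes the weights of the monotonic projection, while QPLEX [5] and QFIX [6] enlarge the function class. Closer to MAVEN, S2Q [7] learns several sub-value functions, and MRVF [8] applies monotonic factorisation in rounds that reach an optimum after finitely many strict improvements. To our knowledge, the number of monotonic pieces needed for an arbitrary $n$-agent game has not been determined before. Szabó and Tardos [9] study large subsets with a prescribed monotonicity pattern in fixed dimension.

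The closest mathematical work concerns hyperplanes. A hyperplane with no zero coefficient meets the Boolean cube in an antichain for some ordering. Sauermann and Xu [10], using a lemma of Linial and Radhakrishnan, show that covering the cube takes at least $n/2$ such hyperplanes. Theorem 2 shows that general antichains do polynomially better.

For the problem of slicing all edges of the cube, Yehuda and Yehudayoff [11] used antichains under product measures. Klein [12] then proved that $\widetilde\Omega(n^{2/3})$ hyperplanes are needed. The randomly biased distribution in Appendix A.1, and the balance $Z^{3/2}\approx n$ that it yields, are Klein's. We combine them with a coupling that handles arbitrary monotonic approximations and gives the sharp constant in the error. Xie [13] has since raised the slicing bound to $n^{1-o(1)}$.

That improvement has no analogue for monotonic (unate) Boolean functions. For an antichain $A$ with upward closure $A^\uparrow$, the indicators of $A^\uparrow$ and $A^\uparrow\setminus A$ are monotonic, and one of them separates the ends of any edge meeting $A$. By Theorem 2, $n^{2/3+o(1)}$ such functions slice every edge.

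Our construction borrows three techniques. Its patches come from Talagrand's random formulas [14], with the uniquely satisfied term used as an address, as in property testing [15]. Treating small leftover components separately follows Beck [16]. The binary witnesses are a device from renormalisation in percolation; see [17]. The checksum in Theorem 1 is that of Varshamov and Tenengolts [18].

## 7 Conclusion and Future work

For a fixed action set, $n^{2/3+o(1)}$ monotonic modes are necessary and sufficient to represent every game. With polynomially fewer, their worst-case error is asymptotically that of constants.

The result is asymptotic, and at benchmark team sizes the partition into levels is smaller than ours. Our partition is not explicit, and exact mixers for arbitrary games are necessarily large. It would be useful to find modes that agents can sample efficiently from shared randomness. The factor $(nk)^{o(1)}$ remains open, as does the case of a few agents with very many actions.

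## A Proofs

### A.1 Below the threshold

The assumption $n\ge144\Lambda$ implies $n>1000$. In both games, $nk/2\le M\le nk$. Put
$$g=MQ,\qquad \delta=\frac{72\Lambda}{nk}\le\frac1{2k},\qquad c_\sigma(i,a)=\frac{2\rho_i(a)}{k-1}-1\in[-1,1].$$

A *bias* is an $n\times k$ array $v$ with zero row sums and entries in $[-\frac12,\frac12]\cap\frac{\delta}{k-1}\mathbb Z$. It defines the product distribution $\nu_v$ with marginals $(1+v(i,a))/k$. A *step* is a pair of biases $v$ and $v'=v+\delta c_\sigma$.

For a step, couple $X\sim\nu_v$ and $Y\sim\nu_{v'}$ independently across agents. For $1\le j<k$, let $(X^i,Y^i)$ have ranks $(j-1,j)$ with probability
$$\varphi_j=\frac{\delta\,j(k-j)}{k(k-1)}\le\frac1{4k},$$
and put the remaining mass on $X^i=Y^i$. The marginals are correct because, with $\varphi_0=\varphi_k=0$, we have $\varphi_j-\varphi_{j+1}=\frac\delta k\big(\frac{2j}{k-1}-1\big)$.

Under this coupling, $X\le_\sigma Y$. All marginal probabilities are at least $1/(2k)$, so $X^i=Y^i$ has probability at least $1/2$ given either variable. Also,
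$$\Pr(X=Y)=\big(1-\delta(k+1)/6\big)^n\le(nk)^{-12}.\tag{2}$$

**Lemma 1 (Mixing).** *Let $E_w$ be the event $g(Y)\equiv g(X)-w\pmod M$. For every step and every $w\in\{0,\dots,M-1\}$,*
$$\mathbb E\big|M\Pr(E_w\mid X)-1\big|\le\frac1M,\qquad \mathbb E\big|M\Pr(E_w\mid Y)-1\big|\le\frac1M,\qquad\Big|\nu_v(g=w)-\frac1M\Big|\le\frac1{M^2}.$$
*For the random game, all these bounds hold together with probability at least $1-1/M$.*

*Proof. Checksum game.* Let $\omega$ be a primitive $M$th root of unity, let $\xi\not\equiv0\pmod M$, and write $\varphi=\varphi_1=18\Lambda/n$. Let $\alpha\ge2\varphi$ be the probability that $X^i$ has rank $0$. Since
$$|\alpha-\varphi+\varphi\omega^{\xi i}|^2=\alpha^2-2\varphi(\alpha-\varphi)(1-\operatorname{Re}\omega^{\xi i}),$$
we have
$$\mathbb E\big|\mathbb E[\omega^{\xi iY^i}\mid X^i]\big|=1-\alpha+|\alpha-\varphi+\varphi\omega^{\xi i}|\le1-\tfrac\varphi2(1-\operatorname{Re}\omega^{\xi i}).$$
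Now $\sum_{i=1}^n(1-\operatorname{Re}\omega^{\xi i})=M$, so independence gives
$$\mathbb E\big|\mathbb E[\omega^{\xi g(Y)}\mid X]\big|\le e^{-\varphi M/2}\le M^{-9}.$$
The same holds with $X$ and $Y$ exchanged. In particular, $|\mathbb E\,\omega^{\xi g(X)}|\le M^{-9}$. All three bounds follow from the identity $M\,\mathbf 1[a\equiv0]=\sum_{\xi=0}^{M-1}\omega^{\xi a}$.

*Random game.* Fix a step and $w$. The largest atom of the law of $Y$ given $X=x$ is $\kappa(x)=\Pr(Y=x\mid X=x)$. By (2) and Markov's inequality, $\Pr(\kappa(X)>M^{-8})\le M^{-4}$.

Fix $x$ with $\kappa(x)\le M^{-8}$, and condition on $g(x)$. Then $\Pr(E_w\mid X=x)$ is a weighted sum of independent indicators. Its mean is within $M^{-8}$ of $1/M$, and its squared weights sum to at most $M^{-8}$. By Hoeffding's inequality, it deviates from its mean by more than $M^{-3}$ with probability at most $2e^{-2M^2}$. If this happens for no such $x$, then
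$$\mathbb E\big|M\Pr(E_w\mid X)-1\big|\le M(M^{-3}+M^{-8})+M\cdot M^{-4}\le1/M .$$

The second bound is symmetric. The third follows from the same Hoeffding estimate, because the atoms of $\nu_v$ are at most $(3/4)^n\le M^{-8}$.

There are at most $M^{2M}$ biases, $M^M$ orderings and $M^M$ joint actions. The total failure probability is therefore at most $6M^{4M+1}e^{-2M^2}\le1/M$. ∎

From now on, assume the conclusions of Lemma 1.

**Lemma 2 (One mode along a line).** *Let $f$ be nondecreasing for $\sigma$, let $\varepsilon\ge0$, and let $A=\{|f-Q|\le\varepsilon\}$. If $v_1,\dots,v_N$ are biases with $v_{t+1}=v_t+\delta c_\sigma$, then*
$$\sum_{t=1}^N\nu_{v_t}(A)\le1+N(2\varepsilon+4/M).$$

*Proof.* Let $w=\lfloor2\varepsilon M\rfloor+1$. The claim is trivial if $w\ge M$. Otherwise, set $F=\{f-Q\ge-\varepsilon\}$ and $G=\{f-Q>\varepsilon\}$, so that $G\subseteq F$ and $A=F\setminus G$.

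Consider a step $v,v'$ of the line. On $E_w\cap\{g(X)\ge w\}$, we have $Q(Y)<Q(X)-2\varepsilon$ and $f(Y)\ge f(X)$. On this event, $X\in F$ implies $Y\in G$. By Lemma 1,
$$\nu_v(F\cap\{g\ge w\})-\tfrac1M\le M\Pr(X\in F,\ g(X)\ge w,\ E_w)\le M\Pr(Y\in G,\ E_w)\le\nu_{v'}(G)+\tfrac1M .$$
Also $\nu_v(g<w)\le(w+1)/M$. Hence
$$\nu_{v'}(A)\le\nu_{v'}(F)-\nu_v(F)+(w+3)/M .$$
Sum along the line, and use $\nu_{v_1}(A)\le\nu_{v_1}(F)$. ∎

**Proof of Theorem 1.** Fix an ensemble with orderings $\sigma_z$. For $0\le\varepsilon\le1/(2Z)$, let $A_z=\{|Q_z-Q|\le\varepsilon\}$. If $Z\le\Phi/\Lambda^3$, then $Z/M=O(\Lambda^{-3})$ and one of the following cases applies.

*Case 1: $Z\le2k\sqrt n/\Lambda^3$.* Put $\eta=1/(\Lambda\sqrt n)$ and fix $z$. The biases $t\delta c_{\sigma_z}$, for integers $0\le t\le\eta/\delta$, form a line with at least $\eta/\delta$ members.

By Hoeffding's inequality, $\sum_ic_{\sigma_z}(i,u^i)\ge-2\sqrt{n\Lambda}$ outside a set of $\nu_0$-measure at most $(nk)^{-2}$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So outside that set, each distribution on the line has density at least
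$$\exp\big(-2\eta\sqrt{n\Lambda}-n\eta^2\big)\ge e^{-3/\sqrt\Lambda}$$
with respect to the uniform distribution $\nu_0$. Lemma 2 gives
$$\nu_0(A_z)\le(nk)^{-2}+e^{3/\sqrt\Lambda}\big(\delta/\eta+2\varepsilon+4/M\big).$$
Since $Z\delta/\eta\le144/\Lambda$, summing over $z$ yields
$$\nu_0(\operatorname{gap}\le\varepsilon)\le2\varepsilon Z+O(\Lambda^{-1/2}).$$
This proves the bound on $\operatorname{err}_Z$ in this case. It also proves the bound on $\operatorname{loss}_Z$, because
$$\mathbb E\operatorname{gap}^2\ge\int_0^{1/(2Z)}2\varepsilon\big(1-2\varepsilon Z-O(\Lambda^{-1/2})\big)\,d\varepsilon=\frac{1-O(\Lambda^{-1/2})}{12Z^2}.$$

*Case 2: $Z\le2(nk)^{2/3}/\Lambda^3$.* Suppose that the sets $A_z$ cover $\mathbf U$. Let $L=1/(4\delta\sqrt{Z\Lambda})$. Draw $\theta_1,\dots,\theta_Z$ independently and uniformly from the integers in $[-L,L]$, of which there are at least $L$. Set $v=\delta\sum_z\theta_zc_{\sigma_z}$.

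By Hoeffding's inequality, each entry of $v$ exceeds $1/2$ in absolute value with probability at most $2e^{-2\Lambda}$. So $v$ is a bias with probability at least $1-2/(nk)$.

When the other coefficients are fixed, the values of $\theta_z$ for which $v$ is a bias form an interval. Lemma 2 therefore gives
$$1-\frac2{nk}\le\sum_z\mathbb E\big[\nu_v(A_z);\ v\text{ is a bias}\big]\le Z\Big(\frac1L+2\varepsilon+\frac4M\Big).$$
Here $Z/L=288(Z\Lambda)^{3/2}/(nk)=O(\Lambda^{-3})$. Thus $2\varepsilon Z\ge1-O(\Lambda^{-3})$. ∎

### A.2 Above the threshold

We may assume that $nk$ exceeds a large absolute constant, since the partition into levels handles the remaining cases. A family of slabs, possibly with repetitions, *covers $m$-fold* if each joint action lies in at least $m$ of its members.

**Lemma 3 (Initial cover).** *If $T\ge\Phi$ is a power of two and $h\ge2\Phi$ is an integer, then there are $T$ $h$-slabs that cover $T/2$-fold.*

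*Proof.* Split the agents into $T$ possibly empty blocks of size at most $\lceil n/T\rceil$. Let $H$ be a $T\times T$ Hadamard matrix. In ordering $\sigma_j$, the agents of block $b$ use the natural ranking if $H_{jb}=1$ and the reversed ranking otherwise.

Fix $x$. Let $y_b$ be the sum of $x^i-(k-1)/2$ over block $b$, and put $B=k\sqrt{n\lceil n/T\rceil}$. Then $2\le B\le kn/\sqrt T+k\sqrt n\le\Phi$. By orthogonality,
$$\frac1T\sum_j\Big(\ell_{\sigma_j}(x)-\frac{n(k-1)}2\Big)^2=\frac1T\sum_j\Big(\sum_bH_{jb}y_b\Big)^2=\sum_by_b^2\le\frac{B^2}4 .$$
So for at least half of the $j$, the level of $x$ is within $B/\sqrt2$ of the middle. Each such band has at most $\sqrt2B+1\le2\Phi$ levels, and we take it as a slab with one piece. ∎

**Lemma 4 (Thinning).** *Let $2\le K\le nk$ be an integer dividing $h$. Suppose that $T$ $h$-slabs cover $m$-fold, with $m\ge hK\Lambda^5$. Then there are at most $3\Lambda T$ $(h/K)$-slabs that cover $m/(24K)$-fold.*

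*Proof.* Round $m$ up to an integer. For each point, *designate* exactly $m$ slabs that contain it. Put
$$D=4h\lceil\log K+8\rceil=O(h\Lambda),\qquad\beta=\frac m{96K}\ge\frac{h\Lambda^5}{96}.$$

**Step 1: random patches.** Perform the following experiment independently for each piece $P$ of each slab.

Let $\ell_0$ be the lowest level of $P$. Divide the levels $\ell_0,\dots,\ell_0+h-1$ into $K$ equal intervals. Put $t=nk$ and $b=th+\ell_0$, so that $th\le b\le2th$. Encode each $x\in P$ as the set
$$S(x)=\{(i,a):1\le a\le\rho_i(x^i)\}\ \cup\ \{th\text{ fixed dummy elements}\}.$$
Then $b\le|S(x)|<b+h$, and $x\le_\sigma y$ implies $S(x)\subseteq S(y)$. Also $|S(x)\triangle S(y)|\ge d(x,y)$.

A *term* is a $t$-tuple of elements of the ground set, together with a mark in $\{1,\dots,K\}$. Draw each possible term an independent Poisson number of times, with mean $b^{-t}/K$. A point $x$ *satisfies* a term if all entries of the tuple lie in $S(x)$.

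The expected number of drawn terms satisfied by $x$ is
$$(|S(x)|/b)^t\in[1,e].\tag{3}$$
For $x,y\in P$ we have $|S(x)\cap S(y)|\le b+h-d(x,y)/2$. So if $d(x,y)\ge2h$, the expected number of drawn terms satisfied by both is at most
$$\exp\Big(\frac12-\frac{d(x,y)}{4h}\Big).\tag{4}$$

Say that $x$ *survives* in the slab if it satisfies exactly one drawn term, counted with multiplicity, and that term's mark is the index of the interval containing the level of $x$. Group the survivors of $P$ by their term.

Each group lies within $h/K$ consecutive levels. If $x\le_\sigma y$ both survive, then $y$ satisfies the term of $x$, so they are in the same group. The survivors of a slab therefore form an $(h/K)$-slab.

Call a point *bad* if it survives in fewer than $m/(24K)$ of its designated slabs.

**Step 2: separated points are rarely all bad.** We claim that if $d(x_i,x_l)\ge|i-l|D$ for all $i,l\le N$, then
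$$\Pr(x_1,\dots,x_N\text{ are all bad})\le2e^{-2N\beta}.\tag{5}$$

An *incidence* is a pair $(i,j)$ such that slab $j$ is designated for $x_i$. There are $Nm$ incidences. A term of a piece $P$ of slab $j$ *touches* the incidence $(i,j)$ if $x_i\in P$ and $x_i$ satisfies it. Call a term *private* if it touches exactly one incidence, and *shared* if it touches more. Put $\vartheta=e^{-D/(4h)}\le e^{-8}/K$.

By (4), the expected number of drawn shared terms touching a given incidence is at most $2e^{1/2}\sum_{q\ge1}\vartheta^q<1/2$. By (3), the expected number $\lambda$ of drawn private terms touching it therefore lies in $[1/2,e]$.

Call the incidence *successful* if exactly one of its private terms is drawn and that term has the right mark. This has probability $\lambda e^{-\lambda}/K\ge1/(6K)$. Different incidences have disjoint sets of private terms, so their successes are independent. By the Chernoff bound, the number $V$ of successes satisfies
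$$\Pr\Big(V\le\frac{Nm}{12K}\Big)\le e^{-Nm/(48K)}.$$

Let $W$ be the total number of touches made by drawn shared terms. If the first and last indices touched by a term are $i$ and $i+q$, it contributes at most $q+1$. The Poisson exponential formula and (4) give
$$\log\mathbb E\,e^W\le Nm\sum_{q\ge1}e^{q+1}e^{1/2}\vartheta^q\le\frac{2e^{-11/2}Nm}{K}\le\frac{Nm}{48K}.$$
Hence $\Pr\big(W\ge Nm/(24K)\big)\le e^{-Nm/(48K)}$.

A successful incidence that no drawn shared term touches is a survival. Outside the two exceptional events, there are therefore at least $V-W>Nm/(24K)$ survivals, and some $x_i$ is not bad. This proves (5).

**Step 3: witnesses for long paths.** An *$h$-path* is a sequence of points whose consecutive distances are at most $h$. Put $R_s=s2^{s+1}D$.

A *$0$-witness* is a single point. For $s\ge1$, an *$s$-witness* is the concatenation of two $(s-1)$-witnesses such that:

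- their first points are at distance at most $R_s$;
- every point of one is at distance at least $2^sD$ from every point of the other.

We need three facts about witnesses.

*(i) An $s$-witness meets the hypothesis of (5), with $N=2^s$.* Indeed, two positions $i<l$ lie in different halves of some $q$-witness. So $d(x_i,x_l)\ge2^qD>(l-i)D$.

*(ii) At most $e^{2^s\beta}$ $s$-witnesses have a given first point.* A ball of radius $R$ has at most $e^{R\Lambda}$ points. The count $N_s$ therefore satisfies $N_0=1$ and $N_s\le N_{s-1}^2e^{R_s\Lambda}$, which gives
$$N_s\le\exp\big(2^ss(s+1)D\Lambda\big).$$
Witnesses exist only if $s\le\log_2n$. In that range, $s(s+1)D\Lambda=O(h\Lambda^4)\le\beta$.

*(iii) If an $h$-path from $x$ reaches distance at least $R_s$ from $x$, then it contains an $s$-witness that starts at $x$ and lies at distance less than $R_s+h$ from $x$.*

This is trivial for $s=0$. For $s\ge1$, stop the path at its first point $y$ with $d(x,y)\ge R_s$. The whole path now lies at distance less than $R_s+h$ from $x$. By induction, it contains an $(s-1)$-witness that starts at $x$ and lies at distance less than $R_{s-1}+h$ from $x$.

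Put $\tau=R_{s-1}+h+2^sD$. Since $R_s-2R_{s-1}=2^{s+1}D$ and $D\ge h$, we have $R_s\ge\tau+h+R_{s-1}$. Let $x'$ be the successor of the last point of the path at distance less than $\tau$ from $x$. Then $d(x,x')<\tau+h\le R_s$, and hence $d(x',y)\ge R_{s-1}$.

By induction, the path from $x'$ to $y$ contains an $(s-1)$-witness starting at $x'$. This part of the path stays at distance at least $\tau$ from $x$. The two witnesses are therefore at least $2^sD$ apart, which proves (iii).

**Step 4: halving a cluster.** The *clusters* of a set are its components under $h$-paths within the set. Let $\mathcal Y\subseteq\mathbf U$ have diameter $\Delta$. We claim that for some outcome of Step 1, every cluster of the bad points of $\mathcal Y$ has diameter less than $\Delta/2$. In particular, there are no bad points in $\mathcal Y$ if $\Delta=0$.

Take the least $s\ge0$ with $2^s\beta\ge\Delta\Lambda+1$. We have $|\mathcal Y|\le e^{\Delta\Lambda}$. By (i), (ii) and (5), the expected number of $s$-witnesses consisting of bad points of $\mathcal Y$ is at most
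$$e^{\Delta\Lambda}\cdot e^{2^s\beta}\cdot2e^{-2^{s+1}\beta}\le2/e<1 .$$
Choose an outcome with no such witness.

If $s=0$, then $\mathcal Y$ has no bad points. Otherwise $\Delta\ge1$, and the minimality of $s$ gives $2^s\le4\Delta\Lambda/\beta$. Thus $s=O(\Lambda)$ and
$$R_s\le8sD\Lambda\Delta/\beta=O(\Delta/\Lambda^2)\le\Delta/2 .$$
By (iii), every cluster of bad points has diameter less than $R_s$. This proves the claim.

**Step 5: sharing slabs among clusters.** Initially, every point is unserved. In each pass, apply Step 4 separately to each cluster of unserved points, with its own outcome. Declare served the points that are not bad.

For each original slab, unite its survivors over all clusters of the pass. This union is an $(h/K)$-slab. Indeed, comparable points of the original slab lie in one piece and are thus at distance less than $h$. They belong to the same cluster, where the conclusion of Step 1 applies.

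The clusters of the next pass are the clusters of bad points from Step 4. After $\lceil\log_2n\rceil+1\le3\Lambda$ passes, every point has been served. Each pass creates $T$ slabs, and a point lies in at least $m/(24K)$ slabs of the pass that serves it. ∎

**Proof of Theorem 2.** Set
$$J=\big\lceil\sqrt{\Lambda/\log\Lambda}\,\big\rceil,\qquad K=\big\lceil(2\Phi)^{1/J}\big\rceil,\qquad h_0=K^J .$$
Then $2\le K\le nk$ and $2\Phi\le h_0\le2^{J+1}\Phi$. Let $T$ be the least power of two with $T\ge2\cdot24^Jh_0K\Lambda^5$, and start from the $h_0$-slabs of Lemma 3.

After $i\le J$ applications of Lemma 4, the thickness is $h_0/K^i$ and the multiplicity is at least
$$\frac{T}{2(24K)^i}\ge\frac{h_0}{K^i}\,K\Lambda^5 .$$
So the lemma can be applied $J$ times. The result is a cover by antichains, whose number is at most
$$T(3\Lambda)^J\le8\Phi K\Lambda^5(144\Lambda)^J=\Phi\exp\big(O(\sqrt{\Lambda\log\Lambda})\big).$$
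Removing overlaps gives a partition, and (1) gives zero error. ∎

### A.3 Markov games and ablations

**Proof of Theorem 3.** The targets are nonnegative, so (1) gives
$$Q_z^{t+1}(s,\top_z)=\max_{u\in A_z}y_t(s,u).$$
The sets $A_z$ cover $\mathbf U$, so maximising over $z$ performs an exact Bellman backup. Hence $y_t\to Q^*$, and the modes converge to (1) applied to $Q^*(s,\cdot)$.

To find an optimal action, choose $z$ with $Q_z(s,\top_z)=V^*(s)$. Starting from $\top_z$, let each agent in turn lower its rank as far as possible while $Q_z$ stays equal to $V^*(s)$. Binary search takes $\lceil\log_2k\rceil$ evaluations per agent. By monotonicity, the resulting $u$ is a minimal element of $\{Q_z(s,\cdot)=V^*(s)\}$.

If $V^*(s)=0$, every action is optimal. Otherwise, (1) provides an optimal $x\in A_z$ with $x\le_{\sigma_z}u$. Since $Q_z(s,x)=V^*(s)$, minimality gives $u=x$. ∎

**Proof of Proposition 1.**

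1. Additive functions form a vector space of dimension $n(k-1)+1$. For almost every game, no additive function agrees with $Q$ on more points than this.
2. Apply Lemma 2 with $\varepsilon=0$ to the biases $t\delta c_\sigma$ for integers $0\le t\le1/(2\delta)$, and sum over the modes. This gives $1\le Z(2\delta+4/M)\le150Z\Lambda/(nk)$.
3. The support of a product distribution is a subcube, and parity is nonmonotonic on every subcube of dimension two. A mode with zero loss therefore visits at most two joint actions. ∎
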